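# Exactly Valid and Nearly Most Powerful: Certifying LLMs with Imperfect Judges

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to certify that a language model's failure rate is below a threshold $\alpha$, using $n$ human labels and $m\ge n$ further labels from an imperfect judge. Feng et al. (2026) control the Type-I error at level $\zeta$ up to a judge-dependent $O(n^{-1/2})$ term, and improve on human-only testing when the judge is accurate enough. We give a test with three stronger guarantees.

1. Its Type-I error is at most $\zeta$ for every judge and all sample sizes.
2. Its Type-II error exceeds that of the best valid test, even one designed with knowledge of the true distribution, by at most $C/\{n\alpha(1-\alpha)(1-\gamma\rho^2)\}$. Here $\rho$ is the judge–human correlation, $\gamma=m/(n+m)$, and $C$ depends only on $\zeta$.
3. In large samples it beats human-only testing for every better-than-chance judge.

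We prove that the rate $1/n$ is optimal. We also locate a transition at $m\asymp n^2$. If $m\ll n^2$, our test is asymptotically most powerful uniformly over all judges. If $m\gg n^2$, no test is.

## 1 Introduction

Human evaluation of large language models (LLMs) is expensive, and evaluation by an LLM judge is biased. Feng et al. (2026) combine the two in a hypothesis test, Noisy HT. It estimates the judge's true and false positive rates (TPR, FPR) from $n$ human labels, and then tests the judge's flag rate on $m$ further responses. They bound its Type-I error by $\zeta+O(n^{-1/2})$ and approximate its Type-II error to the same order. They also derive a large-sample condition on TPR and FPR under which it beats the human-only test, Direct HT.

The remainder in their Type-I bound is not uniform over judges. Take failure rate $\alpha$, $\mathrm{FPR}=0$ and $\mathrm{TPR}=1-b$, where $n\to\infty$ and $m^{-1/2}\ll b\ll n^{-1}$. With probability tending to one, the calibration set contains no judge error, and their critical threshold is $\alpha-O(m^{-1/2})$. The observed flag rate is $\alpha-\alpha b+O_P(m^{-1/2})$, so the Type-I error tends to one. Noisy HT is also inefficient (Chen et al., 2026a), and the known efficient replacements again rely on normal approximation.

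We therefore ask: *can one test be exactly valid for every judge and, at finite sample sizes, almost as powerful as any valid test?*

**Contributions.**

1. **Exact validity.** We remove the Type-I remainder with no assumption on the judge or on $\alpha$ (Theorem 5.1).
2. **Finite-sample optimality.** We determine the smallest Type-II error of any valid test to second order, and our test attains it (Theorem 5.2). The constants are uniform over rare failures and over nearly constant or nearly perfect judges.
3. **The oracle gap.** The unavoidable loss from not knowing the distribution has order exactly $1/n$ for judges bounded away from perfection. Over all judges, it vanishes when $m\ll n^2$ and does not vanish when $m\gg n^2$ (Theorem 5.3).
4. **Judge adoption.** The condition of Feng et al. is replaced by $\mathrm{TPR}>\mathrm{FPR}$. Near the certification boundary, a correlation of order $n^{-1/2}$ suffices, and this order is sharp (Theorem 5.4).

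## 2 Related Work

**Efficient use of judge labels.** Estimating a proportion from a fallible classifier and a validation sample goes back to Tenenbein (1970). The modern framework is prediction-powered inference, PPI and PPI++ (Angelopoulos et al., 2023a,b). Chen et al. (2026a) show that PPI++ is asymptotically efficient for binary labels, and Chen et al. (2026b) give first-order power formulas. Mani et al. (2025) compute the finite-sample variance of cross-fitted PPI++ and identify a correlation threshold of order $n^{-1/2}$ for it to beat the sample mean. *Our statistic is a three-fold variant of their estimator. Our results concern level and power, and our lower bounds apply to every valid test.*

**Finite-sample validity.** Valid prediction-powered procedures can be built from concentration bounds or betting (Angelopoulos et al., 2023a; Csillag et al., 2025; Park et al., 2025). Tenzer et al. (2026) give sequential tests under label-shift or concept-shift assumptions. For a single sample, exact validity is compatible with asymptotic efficiency (Romano and Wolf, 2000; Austern and Mackey, 2022; Ming et al., 2026; Martinez-Taboada and Ramdas, 2026; Zhu and Duchi, 2026). *We know of no earlier exactly valid judge-based test whose power is within $O(1/n)$ of the optimum.*

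**Higher-order theory.** Our skewness correction has the classical form for studentized means (Johnson, 1978; Hall, 1992). That first-order efficient tests tend to be second-order efficient is due to Pfanzagl (1979); see also Bickel et al. (1981). Randomizing to remove lattice effects is classical (Stevens, 1950). So are smoothing kernels with compactly supported Fourier transform (Esseen, 1945) and calibration by maximizing over nuisance parameters (Barnard, 1947). *The usual expansions assume non-degenerate limits. Exact validity requires an expansion that is uniform over all $2\times2$ tables and all ratios $m/n\ge1$, which we prove.*

## 3 Certification Setting

Let $Y\in\{0,1\}$ indicate a true failure and $Z\in\{0,1\}$ a failure flagged by the judge. Their joint law $P$ is arbitrary. Write
$$\theta=P(Y=1),\quad p=P(Z=1),\quad \mathrm{TPR}=P(Z=1\mid Y=1),\quad \mathrm{FPR}=P(Z=1\mid Y=0).$$
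The correlation of $Y$ and $Z$ is
$$\rho=(\mathrm{TPR}-\mathrm{FPR})\sqrt{\frac{\theta(1-\theta)}{p(1-p)}},$$
with $\rho=0$ if either variable is constant.

We observe i.i.d. pairs $(Y_i,Z_i)_{i\le n}$ and, independently, i.i.d. judge labels $(Z'_j)_{j\le m}$ distributed as $Z$. Throughout, $m\ge n\ge3$. Feng et al. write $S_M,S_J,R_M,R_J,n_M,n_J$ for $Y,Z,\theta,p,n,m$.

Given $\alpha\in(0,1)$ and $\zeta\in(0,1/2)$, we test
$$\mathcal H_0:\theta\ge\alpha\qquad\text{against}\qquad\mathcal H_1:\theta<\alpha .$$
A test is a function $\psi\in[0,1]$ of the observed labels, giving the probability of rejection. It is **valid** if $\mathbb E_P\psi\le\zeta$ for every $P$ in $\mathcal H_0$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $z=\Phi^{-1}(\zeta)$.

We use two benchmarks.

- The **valid oracle** knows the alternative $P$ when it chooses its test, but must choose a valid one. Its Type-II error is
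$$\beta^*(P)=\inf_{\psi\text{ valid}}(1-\mathbb E_P\psi).$$
- **Direct HT** is the randomized binomial test of size $\zeta$ based on $\sum_iY_i$. It is uniformly most powerful among valid tests that ignore the judge. Its Type-II error is $\beta_D(P)$.

## 4 Exact Noisy Hypothesis Testing: Procedure

### 4.1 Problem Reformulation

Put $a=n/(n+m)$ and $\gamma=1-a$. Let $\mu(s)=P(Y=1\mid Z=s)$, with $\mu(s)=0$ if $P(Z=s)=0$, and let $\lambda=\mu(1)-\mu(0)$. We split $Y-\theta$ into the part that the judge explains and a residual:
$$g=\mu(Z)-\theta=\lambda(Z-p),\qquad u=Y-\mu(Z).$$
Define
$$v(P)=\mathbb E[u^2+ag^2],\qquad w(P)=\mathbb E[u^3+3au^2g+a^2g^3],$$
$$V=n\,v(P)=n\theta(1-\theta)(1-\gamma\rho^2),\qquad \Gamma=n\,w(P).$$
If $\lambda$ were known, the efficient estimator of $n\theta$ would have error
$$S=\sum_{i\le n}(u_i+ag_i)+\sum_{j\le m}ag'_j,\qquad g'_j=\mu(Z'_j)-\theta. \tag{1}$$
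This sum has variance $V$ and third cumulant $\Gamma$. Its summands lie in $[-1,1]$, so $|\Gamma|\le V$ for every law $P$.

### 4.2 Judge Modelling

Split the human-labelled indices into folds $I_1,I_2$ of size $k=\lfloor n/3\rfloor$ and a remainder $I_3$. For $r=1,2$, let $\hat\lambda_r$ be the value of $\lambda$ for the empirical law of fold $I_r$. Set $\hat\lambda_3=(\hat\lambda_1+\hat\lambda_2)/2$. With $\hat P$ the empirical law of $I_1\cup I_2$, set
$$\hat V=1+n\,v(\hat P),\qquad \hat\Gamma=n\,w(\hat P).$$

### 4.3 Judge-Based Testing

Let $\bar Y,\bar Z,\bar Z'$ be the three sample means. The statistic and critical value are
$$T=\sum_{r=1}^3\sum_{i\in I_r}\big[Y_i+\gamma\hat\lambda_r(\bar Z'-Z_i)\big],\qquad \hat c=z\sqrt{\hat V}-\frac{2z^2+1}{6}\,\frac{\hat\Gamma}{\hat V}.$$

> **Algorithm 1: Exact Noisy HT, with margin $\kappa\ge0$**
>
> 1. Compute $T$, $\hat V$ and $\hat c$.
> 2. Draw $U$, independently of the data, from the density proportional to $(\sin(x/3)/x)^6$.
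> 3. Reject $\mathcal H_0$ if at least one of the following holds:
>
> $$T+U\le n\alpha+\hat c-\kappa/\sqrt{\hat V},\tag{A}$$
>
> $$\min\{\bar Y,\ \bar Y+\bar Z'-\bar Z\}<\alpha-\eta_n,\qquad \eta_n=\sqrt{3\log(4n/\zeta)/n}.\tag{B}$$

The noise $U$ is symmetric and has a finite fourth moment, and its characteristic function vanishes outside $[-2,2]$. It removes lattice effects while perturbing the count $T$ by only $O_P(1)$. Fold $I_3$ is not used for fitting. Conditionally on the other two folds, $T$ is therefore a sum of independent terms, however poor the fitted values are. Rule (B) is needed only for the exponential gain in Theorem 5.4(a).

## 5 Exact Noisy Hypothesis Testing: Guarantees

Write $P_e^{(I)}$ and $P_e^{(II)}$ for the error probabilities of Algorithm 1. All proofs are in the appendix.

### 5.1 Type-I and Type-II Error Probability Guarantees

**Theorem 5.1.** *There is an integer $\kappa_\zeta$, depending only on $\zeta$, such that for all $\kappa\ge\kappa_\zeta$, $m\ge n\ge3$, $\alpha\in(0,1)$ and $P$ in $\mathcal H_0$,*
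$$P_e^{(I)}\le\zeta .$$

From now on, $\kappa$ is any value in $[0,\kappa_\zeta]$ for which the test is valid. A concrete choice is the smallest valid integer for the given $(n,m,\alpha,\zeta)$. It is determined before seeing data, by maximizing the rejection probability over $\mathcal H_0$. That probability is a polynomial in the four cell probabilities.

Define
$$\pi_\varepsilon(d)=\Phi(z+d)+\frac{\varepsilon}{6}\,d(z-d)\,\phi(z+d),\qquad \delta=\frac{n(\alpha-\theta)}{\sqrt V},\qquad\varepsilon=\frac{\Gamma}{V^{3/2}}.$$

**Theorem 5.2.** *There is a constant $C$, depending only on $\zeta$, such that for all $m\ge n\ge3$, $\alpha\in(0,1)$ and $P$ in $\mathcal H_1$,*
$$P_e^{(II)}\le\beta^*(P)+\frac{C}{n\alpha(1-\alpha)(1-\gamma\rho^2)}. \tag{2}$$
*Moreover, whenever $V\ge1$,*
$$1-\pi_\varepsilon(\delta)-\frac CV\ \le\ \beta^*(P)\ \le\ P_e^{(II)}\ \le\ 1-\pi_\varepsilon(\delta)+\frac CV. \tag{3}$$

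**Implication: comparison with every valid test.** Bound (2) applies to any valid competitor, including tests based on betting or concentration, however they are tuned. For a fixed imperfect judge and threshold, no such test can gain more than $O(1/n)$ in power over Algorithm 1.

### 5.2 Exact Noisy HT vs the Oracle

The oracle of Feng et al. needs to be valid only for the true TPR and FPR, so its Type-II error vanishes as $m\to\infty$. The first inequality in (3) quantifies how far every valid test stays from this, since $V\ge n\theta(1-\theta)(1-\rho^2)$ for all $m$. The remaining part of the oracle gap is the cost of not knowing which valid test to use:
$$\mathrm{Gap}(\rho_0)=\inf_{\psi\text{ valid}}\ \sup_{P:\ \theta<\alpha,\ 0<\rho\le\rho_0}\big[1-\mathbb E_P\psi-\beta^*(P)\big].$$

**Theorem 5.3.** *Fix $\alpha$, $\zeta$ and $\rho_0\in(0,1)$. There are $c,C,n_0>0$ such that, for all $m\ge n\ge n_0$:*

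*(a) $c/n\le\mathrm{Gap}(\rho_0)\le C/n$.*

*(b) $\mathrm{Gap}(1)\le Cm/n^2$. If $m\ge Cn^2$, then $\mathrm{Gap}(1)\ge c$.*

*Algorithm 1 attains both upper bounds.*

**Implication: when one test suffices.** If $m=o(n^2)$, Algorithm 1 is asymptotically most powerful uniformly over all alternatives. If $m\gg n^2$, a nearly perfect judge makes the decision depend on a handful of observed disagreements, and no single way of weighing them is best.

### 5.3 Exact Noisy HT vs Direct HT

**Theorem 5.4.**

*(a) Fix $\alpha$ and $P$ with $0<\theta<\alpha$ and $\mathrm{TPR}>\mathrm{FPR}$. As $n\to\infty$, uniformly in $m\ge n$,*
$$P_e^{(II)}\le\beta_D(P)\,\exp\{-n(\alpha-\theta)^2(\mathrm{TPR}-\mathrm{FPR})^2+o(n)\}.$$

*(b) For each $K\ge1$ there are $c,C>0$, depending only on $K$ and $\zeta$, such that*
$$\beta_D(P)-P_e^{(II)}\ge c\rho^2-\frac{C}{n\theta(1-\theta)}\qquad\text{whenever}\qquad \delta_D:=\frac{\sqrt n(\alpha-\theta)}{\sqrt{\theta(1-\theta)}}\in[1/K,K].$$

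*(c) Fix $\alpha$, $\zeta$ and $M\ge1$. There are $h_0,n_0>0$ with the following property. For $m\ge n\ge n_0$ there are alternatives $P'$ and $P''$, both with $\theta=\alpha-n^{-1/2}$ and $0<\rho\asymp n^{-1/2}$, such that every valid $\psi$ satisfies*
$$1-\mathbb E_{P'}\psi\ge\beta_D(P')+h_0/n\qquad\text{or}\qquad 1-\mathbb E_{P''}\psi\ge\beta^*(P'')+M/n .$$

**Implication: which judges help.** By (a), every better-than-chance judge eventually lowers the Type-II error by an exponential factor. Part (b) covers the range where the power of Direct HT is intermediate. There, for fixed $\alpha$, it suffices that $\rho^2$ exceed a constant multiple of $1/n$. By (c), every valid test satisfying a bound of the form (2) loses to Direct HT for some judge with $\rho^2\asymp1/n$.

## 6 Conclusion

Judge-assisted certification can be exactly valid without assumptions on the judge. For judges bounded away from perfection, a single such test comes within $O(1/n)$ of the power of every valid test, and this rate is optimal.

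**Limitations.** The results are theoretical. We have not evaluated $\kappa_\zeta$ or the other constants numerically, so we claim no gain at any particular small sample size. The test is randomized, and the labels are binary and i.i.d. For $n\ll m\lesssim n^2$, we place $\mathrm{Gap}(1)$ only between the orders $1/n$ and $m/n^2$.

# Appendix

Unless stated otherwise, the constants in $\lesssim$, $O(\cdot)$, $c$ and $C$ depend only on $\zeta$. We write $\mathcal E_\sigma=e^{-c\sigma^2\omega^2}$. The constant $c>0$ may decrease from line to line, so powers of $\sigma|\omega|$ can be absorbed into $\mathcal E_\sigma$.

## A Fourier Estimates

**Lemma A.1.** *Let $(\xi_j,h_j)$ be finitely many independent centred square-integrable pairs, with each $\xi_j$ confined to an interval of length 3. Let $W=\sum_j\xi_j$ have variance $\sigma^2$ and third cumulant $\Gamma_W$. Let $H=\sum_jh_j$ have variance $\tau^2$. For $|\omega|\le2$ and $b\in\mathbb R$:*

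*(a) $|\mathbb Ee^{\mathrm i\omega W}|\le\mathcal E_\sigma$, and $\mathbb Ee^{\mathrm i\omega W}=e^{-\sigma^2\omega^2/2}\{1+(\mathrm i\omega)^3\Gamma_W/6\}+O(\omega^2\mathcal E_\sigma)$.*

*(b) $\mathbb E[He^{\mathrm i\omega W}]=\mathrm i\omega\operatorname{Cov}(H,W)e^{-\sigma^2\omega^2/2}+O(\tau|\omega|\mathcal E_\sigma)$.*

*(c) $|\mathbb E[(b+H)^2e^{\mathrm i\omega W}]|\lesssim(b^2+\tau^2)\mathcal E_\sigma$.*

*Proof.* Put $\chi_j=\mathbb Ee^{\mathrm i\omega\xi_j}$, $\sigma_j^2=\mathbb E\xi_j^2$ and $\tau_j^2=\mathbb Eh_j^2$. For an independent copy $\tilde\xi_j$ we have $|\omega(\xi_j-\tilde\xi_j)|\le6<2\pi$. Hence
$$|\chi_j|^2=\mathbb E\cos\omega(\xi_j-\tilde\xi_j)\le1-c\sigma_j^2\omega^2 .$$
So $\chi=\prod_j\chi_j$ satisfies $|\chi|\le\mathcal E_\sigma$. The products $\chi^{(j)}$ and $\chi^{(jl)}$, which omit one or two factors, are $O(\mathcal E_\sigma)$.

(a) For $|\omega|\le1/3$, Taylor expansion gives
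$$\sum_j\log\chi_j=-\sigma^2\omega^2/2+(\mathrm i\omega)^3\Gamma_W/6+O(\sigma^2\omega^4).$$
Use $|\Gamma_W|\le3\sigma^2$ and $|e^x-e^y-(x-y)e^y|\le|x-y|^2\max(|e^x|,|e^y|)$. The error in (a) is then $\lesssim(\sigma^2\omega^4+\sigma^4\omega^6)\mathcal E_\sigma\lesssim\omega^2\mathcal E_\sigma$. For $1/3<|\omega|\le2$, every term in (a) is $O(\mathcal E_\sigma)=O(\omega^2\mathcal E_\sigma)$.

(b) Let $b_j=\mathbb E[h_je^{\mathrm i\omega\xi_j}]=\mathrm i\omega\,\mathbb E[h_j\xi_j]+O(\omega^2\tau_j\sigma_j)$. By (a) and $|1-\chi_j|\lesssim\omega^2$, we have $\chi^{(j)}=e^{-\sigma^2\omega^2/2}+O(|\omega|\mathcal E_\sigma)$. The left side of (b) is $\sum_jb_j\chi^{(j)}$. Since $\sum_j\tau_j\sigma_j\le\tau\sigma$, the error is $O(\tau\sigma\omega^2\mathcal E_\sigma)=O(\tau|\omega|\mathcal E_\sigma)$.

(c) We have $|b_j|\le|\omega|\tau_j\sigma_j$. Therefore $|\mathbb E[He^{\mathrm i\omega W}]|\lesssim\tau\mathcal E_\sigma$, and
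$$\mathbb E[H^2e^{\mathrm i\omega W}]=\sum_j\mathbb E[h_j^2e^{\mathrm i\omega\xi_j}]\chi^{(j)}+\sum_{j\ne l}b_jb_l\chi^{(jl)}=O(\tau^2\mathcal E_\sigma).$$
Expanding the square proves (c). ∎

**Lemma A.2.** *Let $\sigma\ge1$, $|A|\lesssim\sigma$ and $|B|\lesssim\sigma^2$. Let $X$ be bounded and independent of $U$. Suppose that, for $|\omega|\le2$,*
$$\mathbb Ee^{\mathrm i\omega X}=e^{-\sigma^2\omega^2/2}\{1+A(\mathrm i\omega)^2+B(\mathrm i\omega)^3\}+O\big((\omega^2+|\omega|/\sigma)\mathcal E_\sigma\big).$$
*Then, uniformly in $x$,*
$$\Pr(X+U\le\sigma x)=\Phi(x)-\phi(x)\Big\{\frac{Ax}{\sigma^2}+\frac{B(x^2-1)}{\sigma^3}\Big\}+O(\sigma^{-2}).$$

*Proof.* The main term in the hypothesis is $O(\mathcal E_\sigma)$ on all of $\mathbb R$. The characteristic function of $U$ is $1+O(\omega^2)$ and vanishes for $|\omega|>2$. So $X+U$ satisfies the hypothesis for every real $\omega$. By Fourier inversion, the error in the distribution function is $\lesssim\int(|\omega|+\sigma^{-1})\mathcal E_\sigma\,d\omega\lesssim\sigma^{-2}$. ∎

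## B Distribution of the Test Statistic

Let $\mathcal F$ be the $\sigma$-field generated by folds $I_1$ and $I_2$. Put $Q=T-n\theta-S$ and $c_0=z\sqrt V-(2z^2+1)\Gamma/(6V)$.

**Lemma B.1.** *For every $P$, $\mathbb EQ^2\lesssim1$. For $|\omega|\le2$, $|\mathbb E[Qe^{\mathrm i\omega S}]|\lesssim|\omega|\mathcal E_{\sqrt V}$.*

*Proof.* Replacing each $\hat\lambda_r$ by $\lambda$ turns $T$ into $n\theta+S$. Hence
$$Q=\gamma\sum_{r=1}^2(\hat\lambda_r-\lambda)H_r,\qquad H_r=\sum_{i\in I_{3-r}}(\bar Z'-Z_i)+\frac12\sum_{i\in I_3}(\bar Z'-Z_i).$$
If $p\in\{0,1\}$, then $Q=0$. Otherwise let $N_s$ count the points of $I_r$ with $Z_i=s$. The estimate of $\mu(s)$ from this fold has mean squared error at most
$$\mathbb E\frac1{1+N_s}\le\frac1{(k+1)P(Z=s)}.$$
So $\mathbb E(\hat\lambda_r-\lambda)^2\lesssim1/\{np(1-p)\}$. The variable $H_r$ is centred, is independent of fold $I_r$, and has variance $\lesssim np(1-p)$. This gives $\mathbb EQ^2\lesssim1$.

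Let $S_{-r}$ be $S$ without the terms from $I_r$. Its variance is at least $2V/3$. Since $\operatorname{Cov}(Z,u)=0$, both $\bar Z'$ and $Z_i$ (for $i\notin I_r$) have covariance $\operatorname{Cov}(Z,ag)$ with $S_{-r}$. Thus $\operatorname{Cov}(H_r,S_{-r})=0$. By independence and Lemma A.1(b),
$$\big|\mathbb E[(\hat\lambda_r-\lambda)H_re^{\mathrm i\omega S}]\big|\le\mathbb E|\hat\lambda_r-\lambda|\cdot\big|\mathbb E[H_re^{\mathrm i\omega S_{-r}}]\big|\lesssim|\omega|\mathcal E_{\sqrt V}.\qquad∎$$

**Lemma B.2.** *For every $P$,*
$$\mathbb E\big[(T-n\theta)^2+\hat V+\hat c^{\,2}\big]\lesssim V+1. \tag{4}$$
*If $V\ge1$, then $\mathbb E(\hat V-V)^2\lesssim V$, $\mathbb E(\hat c-c_0)^2\lesssim1$, and*
$$\hat c-c_0=\frac{zL}{2\sqrt V}+R.$$
*Here $L$ is a sum of centred functions of single observations, with $\mathbb EL^2\lesssim V$ and $\operatorname{Cov}(L,S)=\Gamma$. The remainder $R$ is $\mathcal F$-measurable, with $\mathbb E|R|\lesssim V^{-1/2}$.*

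*Proof.* Let $\hat\theta$ and $\hat\mu$ be the values of $\theta$ and $\mu$ for $\hat P$, and write $\hat P[\cdot]$ for the empirical mean. Put
$$D=n(\hat\theta-\theta)^2+n\hat P\big[(\hat\mu(Z)-\mu(Z))^2\big].$$
The binomial fourth moment, applied conditionally on the $Z_i$ for the second term, gives $\mathbb ED^2\lesssim1$.

*Variance.* Let
$$\ell=a(Y-\theta)^2+\gamma u^2=u^2+2aug+ag^2,\qquad L=n(\hat P[\ell]-\mathbb E\ell).$$
Then $0\le\ell\le1$ and $\mathbb E\ell=v(P)$, so $\mathbb EL^2\lesssim V$. Since $\mathbb E[ug^2]=0$, we get $\operatorname{Cov}(L,S)=n\mathbb E[\ell(u+ag)]=\Gamma$. Recentring the two squares in $\ell$ gives
$$v(\hat P)=\hat P[\ell]-a(\hat\theta-\theta)^2-\gamma\hat P\big[(\hat\mu(Z)-\mu(Z))^2\big].$$
Therefore $|\hat V-V-L|\le1+D$. Together with Lemma B.1 and $|\hat\Gamma|\le\hat V$, this proves (4).

Now let $V\ge1$. The same inequality gives $\mathbb E(\hat V-V)^2\lesssim V$, and hence $\mathbb E(\sqrt{\hat V}-\sqrt V)^2\lesssim1$. The identity
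$$\sqrt{\hat V}-\sqrt V=\frac{\hat V-V-(\sqrt{\hat V}-\sqrt V)^2}{2\sqrt V}$$
shows that $\sqrt{\hat V}-\sqrt V-L/(2\sqrt V)$ has $L^1$ norm $O(V^{-1/2})$.

*Skewness.* Let $\Pi(u,g)=u^3+3au^2g+a^2g^3$. On $[-1,1]^2$ we have $|\Pi|\lesssim u^2+ag^2$ and $|\nabla\Pi|\lesssim|u|+a|g|$. The first bound gives $\mathbb E(n\hat P[\Pi(u,g)]-\Gamma)^2\lesssim V$. The second, with the mean value theorem and Cauchy–Schwarz, gives
$$\big|\hat\Gamma-n\hat P[\Pi(u,g)]\big|\lesssim\big(n\hat P[u^2+ag^2]\big)^{1/2}D^{1/2}+D.$$
Hence $\mathbb E|\hat\Gamma-\Gamma|\lesssim\sqrt V$. Finally,
$$\Big|\frac{\hat\Gamma}{\hat V}-\frac\Gamma V\Big|\le\min\Big\{2,\ \frac{|\hat V-V|+|\hat\Gamma-\Gamma|}{V}\Big\}.$$
This difference is bounded and has $L^1$ norm $O(V^{-1/2})$, which completes the proof. ∎

**Proposition B.3.** *For every $P$ with $V\ge1$ and every $d\in\mathbb R$,*
$$\Pr\big(T-n\theta+U\le\hat c+d\sqrt V\big)=\pi_\varepsilon(d)+O(1/V).$$

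*Proof.* Put $\Delta=Q-(\hat c-c_0)$, so that $\mathbb E\Delta^2\lesssim1$. The event in question is $\{S+\Delta+U\le c_0+d\sqrt V\}$. For $|\omega|\le2$,
$$\mathbb Ee^{\mathrm i\omega(S+\Delta)}=\mathbb Ee^{\mathrm i\omega S}+\mathrm i\omega\,\mathbb E[\Delta e^{\mathrm i\omega S}]-\omega^2\int_0^1(1-s)\,\mathbb E[\Delta^2e^{\mathrm i\omega(S+s\Delta)}]\,ds. \tag{5}$$
The first term is covered by Lemma A.1(a).

For the second term, write $\Delta=Q-zL/(2\sqrt V)-R$. Apply Lemma B.1 to $Q$ and Lemma A.1(b) to $L$. For $R$, condition on $\mathcal F$ and note that the rest of $S$ has variance at least $V/3$. We obtain
$$\mathbb E[\Delta e^{\mathrm i\omega S}]=-\frac{z\Gamma}{2\sqrt V}\,\mathrm i\omega\,e^{-V\omega^2/2}+O\big((|\omega|+V^{-1/2})\mathcal E_{\sqrt V}\big).$$

For the third term, condition on $\mathcal F$. Because $|I_1|=|I_2|$, the coefficient of $\bar Z'$ in $T$ is $\gamma n\hat\lambda_3$. So, up to an $\mathcal F$-measurable constant, $S+s\Delta$ equals
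$$\sum_{i\in I_3}(Y_i-\gamma\lambda'Z_i)+a\lambda'\sum_{j\le m}Z'_j,\qquad\lambda'=\lambda+s(\hat\lambda_3-\lambda)\in[-1,1].$$
Its conditional variance is at least one third of
$$n\operatorname{Var}(Y-\gamma\lambda'Z)+ma^2\lambda'^2p(1-p)=V+n\gamma p(1-p)(\lambda'-\lambda)^2\ \ge\ V.$$
Conditionally, $\Delta$ is also a constant plus a sum of centred functions of single observations. Lemma A.1(c) bounds the third term of (5) by $O(\omega^2\,\mathbb E\Delta^2\,\mathcal E_{\sqrt V})=O(\omega^2\mathcal E_{\sqrt V})$.

Lemma A.2 now applies with $\sigma^2=V$, $A=-z\Gamma/(2\sqrt V)$ and $B=\Gamma/6$. Evaluate it at $x=y-\varepsilon(2z^2+1)/6$, where $y=z+d$. Since $\varepsilon^2\le1/V$, the probability equals
$$\Phi(y)+\frac{\varepsilon\phi(y)}6\big\{3zy-(y^2-1)-(2z^2+1)\big\}+O(1/V).$$
The expression in braces is $d(z-d)$. ∎

## C The Valid Oracle

**Proposition C.1.** *If $\theta<\alpha$ and $V\ge1$, every valid $\psi$ satisfies $\mathbb E_P\psi\le\pi_\varepsilon(\delta)+C/V$.*

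*Proof.* The claim is trivial for bounded $V$. It is also trivial for $\delta>V^{1/10}$, where $1-\pi_\varepsilon(\delta)\lesssim1/V$. So assume that $V$ is large and $0<\delta\le V^{1/10}$. Then $t=\delta/\sqrt V\le1/4$. Expectations below are under $P$.

*Step 1: a nearby null.* Define $dP_0=\{1+t(u+ag)\}\,dP$. Its $Z$-marginal has density $1+tag$ with respect to that of $P$, and
$$P_0(Y=1)=\theta+t\,v(P)=\alpha.$$
The likelihood ratio of the whole sample is $\Lambda=\prod_j(1+t\xi_j)$, where the $\xi_j$ are the summands in (1). Put
$$y=z+\delta,\qquad\nu=e^{-\delta^2/2-\delta z},\qquad X=\delta^{-1}\log\Lambda+\delta/2,\qquad f(x)=(1-e^{\delta(x-y)})_+ .$$
Validity gives $\mathbb E[\psi\Lambda]\le\zeta$, so
$$\mathbb E\psi\le\nu\zeta+\mathbb E(1-\nu\Lambda)_+=\nu\zeta+\mathbb Ef(X). \tag{6}$$
We have $t^{-1}\log(1+t\xi)=\xi-t\xi^2/2+t^2\xi^3/3+O(t^3\xi^2)$. The mean, variance and third cumulant of $X$ are therefore
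$$\varepsilon\delta^2/3+O(\delta^3/V),\qquad1-\varepsilon\delta+O(\delta^2/V),\qquad\varepsilon+O(\delta/V). \tag{7}$$

*Step 2: smoothing.* Let $\tilde X=X+U/\sqrt V$. Write $f(x)=\delta(y-x)_+-f_1(x)$. Then $f_1$ is $C^1$, and $f_1''(x)=\delta^2e^{\delta(x-y)}\mathbf 1\{x<y\}$.

We claim that $f_1''(x)\lesssim1+x^2$. If $x\ge z+\delta/2$, then $\delta\le2(x-z)$. Otherwise $f_1''(x)\le\delta^2e^{-\delta^2/2}\lesssim1$. This proves the claim.

Apply Jensen's inequality to $(y-x)_+$ and Taylor's formula to $f_1$. Since $\mathbb EU=0$, $\mathbb EU^4<\infty$ and $\mathbb EX^2\lesssim1$,
$$\mathbb Ef(X)-\mathbb Ef(\tilde X)\le\mathbb Ef_1(\tilde X)-\mathbb Ef_1(X)\lesssim1/V. \tag{8}$$

*Step 3: evaluation.* Apply Lemmas A.1(a) and A.2 to the centred version of $t^{-1}\log\Lambda$. Expanding the result with (7) gives
$$\Pr(\tilde X\le x)=\Phi(x)+\varepsilon\phi(x)\Big\{-\frac{\delta^2}3+\frac{\delta x}2-\frac{x^2-1}6\Big\}+O\Big(\frac{1+(1+\delta)^4e^{-x^2/4}}V\Big).$$
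Insert this into
$$\mathbb Ef(\tilde X)=\int_{-\infty}^y\delta e^{\delta(x-y)}\Pr(\tilde X\le x)\,dx,$$
in which the weight is a probability density. Splitting the range at $z+\delta/2$ shows that $e^{-x^2/4}$ has weighted integral $O(e^{-c\delta^2})$. The remainder therefore contributes $O(1/V)$.

For the main terms, use $e^{\delta(x-y)}\phi(x)=\nu\phi(x-\delta)$. Integration by parts shows that $\Phi(x)$ contributes $\Phi(y)-\nu\zeta$. With $s=x-\delta$, the $\varepsilon$-term contributes
$$\frac{\varepsilon\delta\nu}6\int_{-\infty}^z\{\delta s-(s^2-1)\}\phi(s)\,ds=\frac\varepsilon6\,\delta(z-\delta)\phi(y).$$
Thus $\nu\zeta+\mathbb Ef(\tilde X)=\pi_\varepsilon(\delta)+O(1/V)$. Combine this with (6) and (8). ∎

## D Proofs of the Main Theorems

### D.1 Proof of Theorem 5.1

Let $\theta\ge\alpha$. Both estimates in (B) have mean $\theta$. By Hoeffding's inequality and $m\ge n$,
$$\Pr(\mathrm B)\le2e^{-2n\eta_n^2/5}\le\zeta/(2n).$$

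For $x\ge0$, we have $\zeta-\Phi(z-x)\gtrsim\min(x,1)$ and $|x(z+x)\phi(z-x)|\lesssim\min(x,1)$. Since $|\varepsilon|\le V^{-1/2}$, there are $V_0\ge1$ and $c_1>0$ such that
$$\pi_\varepsilon(-x)\le\zeta-c_1\min(x,1)\qquad\text{for }V\ge V_0,\ x\ge0.$$

*Case $V\ge V_0$.* By Lemma B.2 and Chebyshev's inequality, $\hat V\in[V/4,4V]$ except with probability $O(1/V)$. On that event, (A) implies $T-n\theta+U\le\hat c-\kappa/(2\sqrt V)$. Proposition B.3 gives
$$\Pr(\mathrm A)\le\zeta-c_1\min\{\kappa/(2V),1\}+C_1/V,$$
where $C_1$ does not depend on $\kappa$ or $V_0$. Enlarge $V_0$ and choose $\kappa$ so that $\min(\kappa/2,V_0)\ge(C_1+1)/c_1$. Then $\Pr(\mathrm A)\le\zeta-1/V\le\zeta-4/n$.

*Case $V<V_0$.* Here (A) implies
$$\kappa\le\sqrt{\hat V}\,\big(|T-n\theta|+|U|+|\hat c|\big).$$
By (4), the right side has expectation $O(V_0+1)$. Markov's inequality gives $\Pr(\mathrm A)\le\zeta/2$ once $\kappa$ exceeds a constant depending only on $\zeta$.

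In both cases $\Pr(\mathrm A)+\Pr(\mathrm B)\le\zeta$. ∎

### D.2 Proof of Theorem 5.2

Let $V\ge1$. On $\{\hat V\ge V/4\}$, rule (A) holds whenever $T-n\theta+U\le\hat c+(\delta-2\kappa/V)\sqrt V$. The function $\pi_\varepsilon$ is Lipschitz uniformly in $|\varepsilon|\le1$, so Proposition B.3 gives the last inequality in (3). The first inequality is Proposition C.1. The middle one holds because the test is valid.

For (2), put $G=n(\alpha-\theta)$. If (A) fails, then $|T-n\theta|+|U|+|\hat c|+\kappa\ge G$. By (4), for every $V\ge0$,
$$P_e^{(II)}\lesssim(V+1)/G^2. \tag{9}$$
Use (3) when $V\ge\max(G,1)$ and (9) when $G\ge\max(V,1)$. In both cases
$$P_e^{(II)}-\beta^*(P)\lesssim1/(V+G),$$
and this bound is trivial when $V,G<1$. Finally, $\theta(1-\theta)+\alpha-\theta\ge\alpha(1-\alpha)$, so $V+G\ge n\alpha(1-\alpha)(1-\gamma\rho^2)$. ∎

### D.3 Proof of Theorem 5.3

The upper bounds follow from (2), because $1-\gamma\rho^2\ge\max\{1-\rho^2,\ n/(2m)\}$. The lower bound in (a) follows from $\beta^*\le\beta_D$ and Theorem 5.4(c) with $M=1$, whose proof does not use the present theorem.

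Suppose the lower bound in (b) fails. Then there is a sequence with $n\to\infty$ and $m/n^2\to\infty$, together with valid tests $\psi_n$ whose worst-case excess over $\beta^*$ tends to zero.

Let $A$ and $B$ count the labelled pairs with $(Y,Z)=(1,0)$ and $(0,1)$, respectively. For any law, write these two cell probabilities as $r/n$ and $s/n$, so that $\theta=p+(r-s)/n$. By Le Cam's Poisson approximation, $(A,B)$ is within $(r+s)^2/n$ in total variation of independent Poisson variables with means $r$ and $s$. Let $P_{r,s}$ be the law with these cells and $p=\alpha$.

*Step 1: the limiting power of $\psi_n$.* Under $P_{r,s}$, the law of the judge-only sample does not depend on $(r,s)$. Given $(A,B)$, the disagreements occupy uniformly random positions. The other pairs are i.i.d., with $Y=Z$ of mean $\alpha+O(1/n)$. Replacing this mean by $\alpha$ changes their joint law by $O(n^{-1/2})$ in total variation.

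So, for each fixed $(r,s)$, the power is $\mathbb E\,q_n(A,B)+o(1)$, where $q_n\in[0,1]$ does not depend on $(r,s)$. Along a subsequence, $q_n\to q$ pointwise, and the power converges to
$$F(r,s)=e^{-r-s}\sum_{i,j\ge0}q(i,j)\frac{r^is^j}{i!\,j!}.$$
Validity gives $F(s,s)\le\zeta$. Comparison with the constant test $\zeta$ gives $F(r,s)\ge\zeta$ for $r<s$. By continuity, $F(s,s)=\zeta$ for all $s\ge0$. Comparing coefficients of $s^j$ in $e^{2s}F(s,s)=\zeta e^{2s}$ yields
$$q(0,j)\le q_j^*:=\min(1,2^j\zeta).$$
Hence
$$F(0,2)\le F^*:=e^{-2}\sum_jq^*_j2^j/j!.$$

*Step 2: a better valid test at $P_{0,2}$.* The function $b(s)=e^{-2s}\sum_jq_j^*s^j/j!$ is strictly below $\zeta$ for $s>0$ and tends to zero at infinity. Set $q'_0=\zeta-\eta$, $q'_1=2\zeta+\eta$, and $q'_j=q^*_j$ for $j\ge2$. For small $\eta>0$, these numbers lie in $[0,1]$ and
$$e^{-2s}\sum_jq'_j\frac{s^j}{j!}=b(s)+\eta e^{-2s}(s-1)\le\zeta\qquad\text{for all }s\ge0. \tag{10}$$
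Choose positive $\iota_n\to0$ with $n^2/(m\iota_n^2)\to0$, and define
$$\psi'_n=q'_B\,\mathbf 1\{A=0\}\,\mathbf 1\{\bar Z'\le\alpha+\iota_n/n\}.$$
Every null law falls into one of three cases.

- If $p>\alpha+2\iota_n/n$, Chebyshev's inequality gives $\mathbb E\psi'_n\le n^2/(4m\iota_n^2)$.
- If $r>\log(1/\zeta)$, then $\mathbb E\psi'_n\le\Pr(A=0)\le e^{-r}\le\zeta$.
- Otherwise $\theta\ge\alpha$ forces $s\le r+2\iota_n$, so $r$ and $s$ are bounded. Poisson approximation and (10) give $\mathbb E\psi'_n\le e^{2\iota_n}\zeta+O(1/n)$.

Thus $\psi_n'$ becomes valid after multiplication by a factor $1-o(1)$. Its power at $P_{0,2}$ tends to $F^*+\eta e^{-2}$. This exceeds $F(0,2)$, contradicting the choice of $\psi_n$. ∎

### D.4 Proof of Theorem 5.4

**Part (a).** Put
$$t=\log\frac{\alpha(1-\theta)}{\theta(1-\alpha)}\ge4(\alpha-\theta),\qquad b=(\alpha-\theta)(\mathrm{TPR}-\mathrm{FPR}),\qquad s=2b\in[0,t].$$
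If (B) fails, then $t\bar Y+s(\bar Z'-\bar Z)\ge t(\alpha-\eta_n)$.

Under the law obtained by tilting $P$ by $e^{tY}$, the mean of $Y$ is $\alpha$ and the mean of $Z$ is $p+b$. Hoeffding's lemma gives
$$\log\mathbb Ee^{tY-s(Z-p)}\le\log\mathbb Ee^{tY}-sb+s^2/8,\qquad\log\mathbb Ee^{ns(\bar Z'-p)}\le ns^2/8 .$$
Let $\mathrm{kl}=t\alpha-\log\mathbb Ee^{tY}$, the divergence of Bernoulli$(\alpha)$ from Bernoulli$(\theta)$. Chernoff's bound gives
$$P_e^{(II)}\le\exp\{-n(\mathrm{kl}+b^2)+nt\eta_n\}.$$
The cutoff of Direct HT is $n\alpha+O(\sqrt n)$, so $\beta_D=\exp\{-n\,\mathrm{kl}+o(n)\}$ by Cramér's theorem. This proves (a).

**Part (b).** Constants may now depend on $K$. Put
$$V_D=n\theta(1-\theta),\qquad\Gamma_D=n\mathbb E(Y-\theta)^3,\qquad\varepsilon_D=\Gamma_D/V_D^{3/2},\qquad x=\gamma\rho^2\ge\rho^2/2.$$
By enlarging $C$, we may assume that $V_D$ is large. Apply Proposition C.1 to the law with the same $\theta$ and a constant judge. This gives
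$$1-\beta_D\le\pi_{\varepsilon_D}(\delta_D)+C/V_D.$$
Also $V=(1-x)V_D$ and $\delta=\delta_D/\sqrt{1-x}$.

Suppose $x\le1/2$. Then $\delta-\delta_D\asymp x$. Since $\mu\mapsto\mu(1-\mu)$ is 1-Lipschitz,
$$|\mathbb E[u^2g]|=\big|\operatorname{Cov}\big(\mu(Z)(1-\mu(Z)),\mu(Z)\big)\big|\le\mathbb Eg^2.$$
It follows that
$$|\Gamma_D-\Gamma|=n\big|3\gamma\,\mathbb E[u^2g]+(1-a^2)\mathbb Eg^3\big|\le5n\gamma\,\mathbb Eg^2=5xV_D.$$
Hence $|\varepsilon-\varepsilon_D|\lesssim x/\sqrt{V_D}$, and
$$\pi_\varepsilon(\delta)-\pi_{\varepsilon_D}(\delta_D)\ge cx-Cx/\sqrt{V_D}\ge cx/2 .$$
The claim follows from (3).

Suppose $x>1/2$, so that $\delta\ge\sqrt2\,\delta_D$. Let $G=n(\alpha-\theta)=\delta_D\sqrt{V_D}$. Use (3) if $V\ge G$ and (9) otherwise. In either case the power of Algorithm 1 is at least $\Phi(z+\sqrt2\delta_D)-O(G^{-1/2})$. The power of Direct HT is at most $\Phi(z+\delta_D)+O(V_D^{-1/2})$. For large $V_D$ the difference exceeds a positive constant, which proves (b).

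**Part (c).** Constants may now depend on $\alpha$ and $\zeta$. We will choose a large integer $h_1$, then a small $h_0\in(0,1]$, and then $n_0$.

Let $P_{\theta,h}$ have failure rate $\theta$ and
$$\mathrm{TPR}=\frac12+\frac h{\theta\sqrt n},\qquad\mathrm{FPR}=\frac12-\frac h{(1-\theta)\sqrt n}.$$
Then $p=1/2$, so the judge-only sample has the same law throughout this family. Also $\rho^2=4h^2/\{n\theta(1-\theta)\}$. With $\theta_1=\alpha-n^{-1/2}$, take $P'=P_{\theta_1,h_0}$ and $P''=P_{\theta_1,h_1}$.

Let $\psi_D$ be Direct HT, and let $k_0$ be the count at which it randomizes. For a valid $\psi$, set
$$d=\psi-\psi_D,\qquad\mathcal G(h)=\mathbb E_{P_{\theta_1,h}}d.$$
Write $\mathbb E_{h,j}$ for expectation under $P_{\alpha,h}$ given $\sum_iY_i=k_0+j$, and put $q_j(h)=\mathbb E_{h,j}|d|$. Let $w_j$ be the Binomial$(n,\theta_1)$ probability of $k_0+j$. By the local limit theorem, $w_j\lesssim n^{-1/2}$ for all $j$, and $w_j\gtrsim n^{-1/2}$ for $|j|\le\sqrt n$.

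*Step 1: a bound on the gain over Direct HT.* Let $R_h$ be the conditional likelihood ratio of $(Z_i)$ given $(Y_i)$, for $P_{\theta_1,h}$ against $P_{\alpha,h}$. Given $(Y_i)$, it is a product of $n$ independent mean-one factors of the form $1+O(h/n)$. For large $n$, this gives $\|\log R_h\|_8\lesssim h/\sqrt n$ and $\|R_h\|_8\lesssim1$. Since $|R-1|\le|\log R|\max(1,R)$,
$$\mathbb E_{h,j}(R_h-1)^4\lesssim h^4/n^2. \tag{11}$$

We have $\mathcal G(h)=\sum_jw_j\mathbb E_{h,j}[dR_h]$. Let $t=\operatorname{logit}\alpha-\operatorname{logit}\theta_1\asymp n^{-1/2}$. The Binomial$(n,\alpha)$ probabilities are proportional to $w_je^{tj}$. Since $\psi$ is valid and $\psi_D$ has size exactly $\zeta$,
$$\sum_jw_je^{tj}\,\mathbb E_{h,j}d\le0.$$
Moreover $d\ge0$ when $j>0$, and $d\le0$ when $j<0$. Subtracting the last display from $\mathcal G(h)$ gives
$$\mathcal G(h)\le\sum_jw_j\,\mathbb E_{h,j}\big[|d|\,(|R_h-1|-r_j)\big],\qquad r_j=|1-e^{tj}|\gtrsim\min(|j|/\sqrt n,1).$$

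Fix an integer $J\ge0$. For $|j|\le J$, bound $\mathbb E_{h,j}[|d||R_h-1|]$ by Cauchy–Schwarz and (11). For $|j|>J$, use (11) and
$$|d|(x-r)\le8x^4/r^3-|d|\,r/2\qquad(x\ge0,\ r>0).$$
Since $w_jr_j\gtrsim1/n$ for $1\le|j|\le\sqrt n$, summing gives
$$n\mathcal G(h)\le Ch\sum_{|j|\le J}\sqrt{q_j(h)}+Ch^4\Big\{\frac1{(J+1)^2}+\frac1n\Big\}-c\sum_{1\le|j|\le\sqrt n}q_j(h). \tag{12}$$

*Step 2: comparing the two judges.* Suppose the first inequality in (c) fails, so that $n\mathcal G(h_0)>-h_0$. Then (12) with $J=0$ gives $q_j(h_0)\le Ch_0$ for $1\le|j|\le\sqrt n$.

Given $(Y_i)$, the likelihood ratio of $P_{\alpha,h_1}$ against $P_{\alpha,h_0}$ has second moment at most $(1+Ch_1^2/n)^n\le e^{Ch_1^2}$. By Cauchy–Schwarz, $q_j(h_1)\le Ce^{Ch_1^2}\sqrt{h_0}$ for the same $j$.

Now apply (12) with $h=h_1$, $J=h_1^2$ and $n\ge h_1^4$, using $q_0\le1$:
$$n\mathcal G(h_1)\le Ch_1+Ch_1^3e^{Ch_1^2}h_0^{1/4}.$$
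On the other hand, part (b) and $\beta^*\le P_e^{(II)}$ give
$$n\{\beta_D(P'')-\beta^*(P'')\}\ge ch_1^2-C.$$
Therefore
$$n\{1-\mathbb E_{P''}\psi-\beta^*(P'')\}\ge ch_1^2-Ch_1-Ch_1^3e^{Ch_1^2}h_0^{1/4}.$$
Choose $h_1$ so that $ch_1^2-Ch_1\ge M+1$. Then choose $h_0$ so that the last term is at most 1. The second inequality in (c) follows. ∎
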